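# Order-Optimal Regret from the Randomized Linear Program for Network Revenue Management with Arbitrary Exogenous Demand and Generic Fares

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized linear program solves the perfect hindsight problem on samples of the demand. We use its primal solutions to build a policy whose regret against hindsight is at most a constant multiple of the regret of the optimal policy, plus a sampling error. The demand may be nonstationary and arbitrarily correlated, provided that it has finite mean, is unaffected by our decisions and can be sampled given the current information. We assume finitely many products and fares that avoid a finite union of hyperplanes. The multiple depends only on the itineraries and the fares. With $K(K+1)$ samples per product in expectation, the sampling error is of the order of the expected number of requests divided by $K$. Under the same assumption on the fares, we characterize the optimal regret for Poisson arrivals with arbitrary intensity functions, as capacity and demand grow proportionally. This gives a necessary and sufficient condition for bounded regret, and the exact growth exponent when the intensities behave like powers of the time to departure.

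**Keywords:** OR in Airlines, Revenue Management, Regret, Simulation.

---

A natural way to account for uncertainty in network revenue management is to simulate the demand and ask what one would do if the simulated demand were known. The randomized linear program of Talluri and van Ryzin (1999) follows this approach. Averaging its dual solutions gives bid prices. Averaging its objective values gives the perfect hindsight upper bound on the expected revenue. The amount by which a policy falls short of this bound is called its regret.

Topaloglu (2007) proves that these bid prices are asymptotically optimal under nonstationary Poisson arrivals and a uniqueness assumption. In his experiments, low-fare demand fades as departure approaches, and the distance between the revenues and the hindsight bound varies widely across test problems. Asymptotic optimality does not explain this distance, since it only says that the regret is sublinear. Two questions remain. How much of the regret is unavoidable? Can a policy that only solves sampled hindsight problems avoid the rest? We answer both questions up to constants, for generic fares.

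Most work on regret fixes a class of demand models and proves a rate for that class. Jasin and Kumar (2012) obtain bounded loss by re-solving a nondegenerate deterministic linear program. Arlotto and Gurvich (2019), Bumpensanti and Wang (2020) and Vera and Banerjee (2021) obtain bounded regret without nondegeneracy, when the demand is stationary or suitably concentrated. Besbes, Kanoria and Kumar (2022) give a simulation-based policy that inherits the guarantees of reference policies satisfying certain conditions. Their requests are independent and identically distributed, but they allow a continuum of fares, which we do not.

Outside such classes, even the optimal policy can have large regret. Arlotto, Liang, Liu and Wei (2026) observe this for a single resource whose request types disappear over time, and they compare directly with the optimal policy instead. For networks with correlated demand, Jiang (2023) guarantees a fraction of the optimal revenue under Markovian arrivals. Cetin, Chen, Goldberg and Zhang (2025) use simulation to make the optimality gap an arbitrarily small multiple of the horizon length. These two guarantees are on the scale of the revenue, whereas ours is on the scale of the optimal regret of the instance at hand.

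The closest work is that of Zhang, Shi, Qin and Hua (2016). For a single leg with correlated demand, they randomize so that accepting and rejecting cause the same expected regret. They prove a factor of two for two fare classes, and treat more classes under a fairness constraint. Their approach follows the cost balancing idea of Levi, Pál, Roundy and Shmoys (2007), and our Lemma 3 adapts this balancing argument. The new step is to reduce a network to one such problem per product. The reduction works because we keep the initial capacities in the sampled linear program, so that a mistake on one product does not move the targets of the others.

Our contributions are as follows. 1) For generic fares and any exogenous demand that can be sampled conditionally, we give a policy whose regret is at most a constant multiple of the optimal regret, plus a sampling error. The multiple does not depend on the demand model, the capacities or the horizon. To our knowledge, this is the first such guarantee for networks. 2) For generic fares and Poisson arrivals, we bound the optimal regret above and below by one explicit expression, with different constants. For example, the optimal regret grows as the cube root of the problem size if the low-fare intensities fall linearly to zero, the high-fare intensities stay bounded away from zero and infinity, and some low-fare allocation responds to high-fare demand. 3) We show that the dependence on the number of samples is best possible, and that no policy based only on the distribution of the demand totals can dispense with generic fares. We also show that averaging the dual solutions admits no comparable guarantee.

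Section 1 gives the model and Section 2 describes the policy. Section 3 proves the main guarantee. Section 4 treats Poisson arrivals, and Section 5 shows the limits of the guarantee.

## 1 Problem Formulation

We have finite sets $\mathcal L$ of flight legs and $\mathcal J$ of products. Leg $i$ has capacity $c_i\in\mathbb Z_+$. A sale of product $j$ earns $f_j>0$ and uses $a_{ij}\in\mathbb Z_+$ units of leg $i$. Every product uses some leg. We write
$$A=(a_{ij}),\qquad f_\phi=\max_j f_j,\qquad d=\max_j\sum_i a_{ij}.$$

Requests arrive one at a time, and each must be accepted or rejected on arrival. We let $\mathcal F_n$ be the information available when the $n$th request arrives. It includes the requests so far and any forecasts or other signals. Neither the requests nor this information depend on our decisions. We let $N_j$ be the total number of requests for product $j$ and assume that $0<\Lambda_j=\mathbb E\{N_j\}<\infty$. We also assume that we can draw independent samples from the conditional distribution of $N=\{N_j:j\in\mathcal J\}$ given $\mathcal F_n$.

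There are no further assumptions on the demand. The model covers, for example, Markov modulated arrivals, random horizons and unknown parameters with a prior. A policy makes each decision from the available information and independent random numbers, and it never exceeds the capacities.

For $\ell\ge 0$, we consider the linear program
$$L(c,\ell)=\max\big\{f\cdot y:\ Ay\le c,\ \ 0\le y\le \ell\big\}.\tag{1}$$
If policy $\pi$ sells $X^\pi_j$ units of product $j$, then $X^\pi$ is feasible for (1) with $\ell=N$. The regret of $\pi$ and the optimal regret are
$$R^\pi=\mathbb E\{L(c,N)-f\cdot X^\pi\},\qquad R^*=\inf_\pi R^\pi .$$
Thus $R^*$ is the gap between the upper bound from the randomized linear program and the maximum expected revenue.

We call a nonzero $g\in\mathbb R^{\mathcal J}$ a circuit if $(g,Ag)$ has minimal support among the nonzero vectors of this form. There are finitely many circuits up to scaling. We define the fare gap as
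$$\gamma=\min\big\{|f\cdot g|/\|g\|_1:\ g\text{ is a circuit}\big\},$$
and call the fares generic if $\gamma>0$. This condition excludes a finite union of hyperplanes and involves neither the capacities nor the demand. In particular, it allows (1) to have degenerate optimal solutions and multiple optimal dual solutions. On a single leg with one seat per product, $\gamma$ is the smallest of the numbers $f_j$ and $|f_j-f_k|/2$ with $j\ne k$, so generic simply means distinct.

We assume that $\gamma>0$ in Sections 2 to 4. Lemma 1 below then shows that (1) has a unique optimal solution $y(c,\ell)$. We write $Y=y(c,N)$ for the hindsight allocation.

## 2 Heuristic Strategies Based on the Randomized Linear Program

The randomized bid price heuristic solves (1) with the remaining capacities and samples of the remaining demand. It compares $f_j$ with the average of $\sum_i a_{ij}\mu_i$, where $\mu$ is an optimal dual solution for the capacity constraints. In any one sample, a fare below this sum means that none of the remaining requests for the product should be accepted. A fare above it means that all of them should be. Our heuristic looks for samples that are conclusive in a similar way, and follows the first one that it finds.

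We fix a positive integer $K$. The requests for product $j$ are grouped, in order of arrival, into batches of size $b_j=\lceil\Lambda_j/K\rceil$. The last batch may be incomplete. When the first request of a batch arrives, we approve or decline the whole batch. Suppose that $z$ earlier requests for product $j$ were approved and $r$ were declined.

**Step 1.** Draw $\hat N$ from the conditional distribution of $N$. This sample counts the past, present and future requests. Solve (1) with the initial capacities $c$ and $\ell=\hat N$. Set $\hat Y_j=\lfloor y_j(c,\hat N)+\hat U\rfloor$, where $\hat U$ is an independent uniform random variable on $[0,1)$.

**Step 2.** If $\hat Y_j\le z$, then the sampled plan has no sales of product $j$ left, and we decline the batch. If $\hat N_j-\hat Y_j\le r$, then it has no rejections left, and we approve the batch.

**Step 3.** Otherwise, return to Step 1. After $K$ inconclusive samples, approve the batch.

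The two conditions in Step 2 exclude each other because $\hat N_j\ge z+r+1$. An approved request is sold if there is enough capacity, and it counts as approved in either case. A declined request is rejected.

We call this policy the balanced heuristic. We denote its regret by $R_K$ and its total number of approved requests for product $j$ by $Z_j$. The expected number of batches for a product is at most $K+1$, so the heuristic solves at most $K(K+1)$ linear programs per product in expectation.

We also use the limiting version $K=\infty$, in which $b_j=1$. If one sample leads to declining with probability $p$ and to approving with probability $q$, then this version approves with probability $q/(p+q)$. It approves when $p+q=0$.

## 3 Regret Analysis under Arbitrary Demand

We show that the regret of any policy is at least a multiple of its distance from $Y$, and that the regret of the heuristic is at most a multiple of its distance from $Y$. We then compare the two distances one product at a time. The first step is a standard sharpness property of linear programs.

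**Lemma 1** *If $y^*$ is optimal and $y$ is feasible for (1), then $f\cdot(y^*-y)\ge\gamma\,\|y^*-y\|_1$.*

**Proof** Every vector in a linear subspace is a sum of support-minimal vectors of the subspace, each of whose nonzero coordinates has the sign of the same coordinate of the sum; see Rockafellar (1969). We apply this fact to the subspace $\{(g,Ag)\}$. It gives $y-y^*=\sum_s g^s$, where each $g^s$ is a circuit and each coordinate of $(g^s,Ag^s)$ lies between zero and the same coordinate of $(y-y^*,A(y-y^*))$.

Hence $y^*+g^s$ is feasible. Optimality of $y^*$ gives $f\cdot g^s\le0$, so that $f\cdot g^s\le-\gamma\|g^s\|_1$. We sum over $s$ and use the triangle inequality. □

The second step charges the highest fare for each unit of excess demand, as in Talluri and van Ryzin (1998) and Topaloglu (2007).

**Lemma 2** *We have $R_K\le d\,f_\phi\sum_j\mathbb E\{|Z_j-Y_j|\}$.*

**Proof** Assign each approved but unsold request to a leg that lacked capacity for it. Suppose that $n_i\ge1$ requests are assigned to leg $i$ and that the first is for product $j$. When that request arrived, at least $c_i-a_{ij}+1$ units of leg $i$ had been sold. Each of the other $n_i-1$ requests needs at least one unit of this leg. Therefore $\sum_k a_{ik}Z_k\ge c_i+n_i$.

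Since $AY\le c$, we obtain $n_i\le\sum_k a_{ik}[Z_k-Y_k]^+$, which also holds when $n_i=0$. On every sample path, the revenue thus falls short of $f\cdot Y$ by at most
$$\sum_j f_j\,[Y_j-Z_j]^+ + f_\phi\sum_i n_i\ \le\ d\,f_\phi\,\|Z-Y\|_1 .\qquad\square$$

The third step says that, up to a factor of two and the sampling error, no policy comes closer to $Y_j$ than the heuristic does.

**Lemma 3** *For every policy $\pi$ and product $j$, we have*
$$\mathbb E\{|Z_j-Y_j|\}\le 2\,\mathbb E\{|X_j^\pi-Y_j|\}+4\Lambda_j/K .$$

**Proof** Run $\pi$ and the heuristic on the same demand with independent random numbers. Write $b=b_j$ and $X_j=X^\pi_j$. Let $\tilde Y_j=\lfloor Y_j+U\rfloor$, where $U$ is uniform on $[0,1)$ and independent of everything else. We have $0\le\tilde Y_j\le N_j$. For any integer $x$, the expectation of $|x-\tilde Y_j|$ over $U$ is $|x-Y_j|$. It is therefore enough to prove the inequality with $\tilde Y_j$ in place of $Y_j$.

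Consider a batch that starts with counts $z$ and $r$. We say that approving it is wrong if $\tilde Y_j\le z$, and that declining it is wrong if $N_j-\tilde Y_j\le r$. Let $W$ be the number of wrong decisions. The approved batches start at $z=0,b,2b,\ldots$. If $Z_j>\tilde Y_j$, then all but at most $b-1$ of the last $Z_j-\tilde Y_j$ approved requests belong to wrongly approved batches. If $Z_j<\tilde Y_j$, then the same argument applies to the declined requests. Thus
$$|Z_j-\tilde Y_j|\le b\,W+b-1.\tag{2}$$

The first request of the batch is request number $z+r+1$ for product $j$. Once $\pi$ has handled it, exactly one of two cases holds. Either $\pi$ has sold more than $z$ units of the product, and we say that approving is covered, or $\pi$ has rejected more than $r$ requests for it, and we say that declining is covered. Let $W^c$ be the number of decisions of the heuristic that are both wrong and covered.

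A wrong covered approval satisfies $\tilde Y_j\le z<X_j$. A wrong covered decline satisfies $N_j-\tilde Y_j\le r<N_j-X_j$. Only one of these two kinds can occur on a sample path. Decisions of that kind correspond to distinct multiples of $b$ in a set of $|X_j-\tilde Y_j|$ consecutive integers. Thus
$$b\,W^c\le|X_j-\tilde Y_j|+b-1.\tag{3}$$

Now suppose that the $n$th request starts a batch of product $j$. We condition on $\mathcal F_n$, the random numbers of $\pi$ and the random numbers that the heuristic has used so far. This determines $z$, $r$ and the covered decision. The conditional distribution of $(N,U)$ is still the one from which $(\hat N,\hat U)$ is drawn, and the new samples are conditionally independent of $(N,U)$.

Let $p$ and $q$ be the conditional probabilities of $\tilde Y_j\le z$ and $N_j-\tilde Y_j\le r$. Each sample then leads to declining with probability $p$ and to approving with probability $q$. With $\omega=\sum_{s=0}^{K-1}(1-p-q)^s$, the conditional probabilities of a wrong decline and a wrong approval are respectively
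$$p\,q\,\omega\qquad\text{and}\qquad p\,q\,\omega+p\,(1-p-q)^K .\tag{4}$$
They differ by at most $p(1-p)^K\le 1/(eK)$. For $K=\infty$, both equal $pq/(p+q)$, which we read as zero when $p+q=0$.

Whichever decision is covered, the probability of a wrong decision is therefore at most twice the probability of a wrong covered decision, plus $1/(eK)$. Summing over $n$ gives
$$\mathbb E\{W\}\le2\,\mathbb E\{W^c\}+\mathbb E\{\lceil N_j/b\rceil\}/(eK).$$
Together with (2) and (3), this yields
$$\mathbb E\{|Z_j-\tilde Y_j|\}\le2\,\mathbb E\{|X_j-\tilde Y_j|\}+3(b-1)+\frac{\Lambda_j+b-1}{eK}.$$
Since $b-1\le\Lambda_j/K$, the last two terms add up to at most $4\Lambda_j/K$. □

We can now state the main result.

**Theorem 4** *Assume that $\gamma>0$. For every demand model of Section 1, all capacities and every $K\in\{1,2,\ldots,\infty\}$, we have*
$$R^*\ \le\ R_K\ \le\ \frac{2\,d\,f_\phi}{\gamma}\,R^*+\frac{4\,d\,f_\phi}{K}\sum_{j\in\mathcal J}\Lambda_j .$$

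**Proof** The first inequality holds because the heuristic is a policy. For any policy $\pi$, Lemma 1 gives $\sum_j\mathbb E\{|X^\pi_j-Y_j|\}\le R^\pi/\gamma$. We combine this with Lemmas 2 and 3 and take the infimum over $\pi$. □

For fixed itineraries and generic fares, the choice $K\ge\sum_j\Lambda_j$ keeps $(1+R_K)/(1+R^*)$ bounded over all demand models and capacities. Whenever some policy has bounded, logarithmic or polynomial regret on a family of instances, the balanced heuristic has regret of at most the same order. It needs no adjustment to the family.

The factor $2df_\phi/\gamma$ can be large, so the theorem concerns the order of the regret. In particular, it does not give a vanishing relative optimality gap when $R^*$ is proportional to the revenue.

## 4 Asymptotic Analysis under Poisson Arrivals

We now find the order of the optimal regret in the model of Topaloglu (2007). In problem $P^\alpha$, where $\alpha$ is a positive integer, the capacities are $\alpha c$. The requests for the products arrive over $[0,\tau]$ as independent Poisson processes with integrable intensities $\alpha\lambda_j(\cdot)$, and there are no other signals. Up to a change of time, this is the same as stretching the horizon by $\alpha$. We let $R^*(\alpha)$ be the optimal regret in $P^\alpha$, and put
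$$\Lambda_j(t)=\int_t^\tau\lambda_j(s)\,ds,\qquad \Lambda_j=\Lambda_j(0)>0 .$$
The hindsight allocation in $P^\alpha$ is $Y=\alpha\,y(c,N/\alpha)$.

For $k\ne j$, we say that $k$ influences $j$, and write $k\to j$, if every neighborhood of $\Lambda$ contains two points that differ only in coordinate $k$ and give different values of $y_j(c,\cdot)$. This relation depends only on the deterministic linear program. On a single leg, for example, each fully accepted class influences a partially accepted class.

For $\kappa>0$, we define
$$G(\alpha,\kappa)=\max_{k\to j}\ \sup_{0\le t\le\tau}\ \alpha\Lambda_j(t)\,\exp\Big(-\kappa\,\frac{\alpha\,\Lambda_j(t)^2}{\Lambda_k(t)}\Big).\tag{5}$$
A term with $\Lambda_k(t)=0$ is zero, as is an empty maximum. The exponent compares the remaining demand for $j$, which is our room for correction, with the standard deviation of the remaining demand for $k$.

We use three properties of $y(c,\cdot)$.

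(P1) Each dual feasible basis of (1) is optimal on a closed polyhedron of vectors $\ell$, and the optimal solution is affine there. Since this solution is unique, $y(c,\cdot)$ is continuous, piecewise affine and Lipschitz. The full-dimensional polyhedra that contain $\Lambda$ cover a neighborhood of $\Lambda$. Hence, if $k\to j$, then $y_j(c,\cdot)$ has nonzero slope in coordinate $k$ on one of them.

(P2) By the definition of influence, there is an open box $\mathcal O$ around $\Lambda$ on which each $y_j(c,\ell)$ depends only on $\ell_j$ and the coordinates $\ell_k$ with $k\to j$.

(P3) The function $y_j(c,\ell)$ is nondecreasing in $\ell_j$ with slope at most one. Indeed, after we drop the constraint $y_j\le\ell_j$ and optimize the other variables, the objective is concave in $y_j$ and has a unique maximizer. The value $y_j(c,\ell)$ is the smaller of this maximizer and $\ell_j$.

Below, $C$ denotes a constant that is at least one, depends only on $A$, $f$, $c$ and $\Lambda$, and may change from line to line. We obtain an upper bound by following the balanced heuristic.

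**Lemma 5** *We have $R^*(\alpha)\le C\,[1+G(\alpha,1/C)]$.*

**Proof** Take $K=\infty$ and fix $j$. By (2) and (4), $\mathbb E\{|Z_j-Y_j|\}$ is at most the expected sum of $2pq/(p+q)\le\sqrt{pq}$ over the requests for product $j$.

Consider such a request at time $t$, and write $u=\alpha\Lambda_j(t)$ and $v_k=\alpha\Lambda_k(t)$. Draw two independent samples $M'$ and $M''$ of the demand after time $t$. Let $N'$ and $N''$ be the resulting totals, and let $Y'$ and $Y''$ be their hindsight allocations. The product $pq$ is the conditional probability that the first sample leads to declining and the second to approving.

On this event, the rounded value of $Y'_j$ is at most $z$. The rounded value of $Y''_j$ is at least $N_j''-r=z+1+M_j''$. Hence $Y''_j-Y'_j\ge M''_j-1$. If $N'/\alpha$ and $N''/\alpha$ lie in $\mathcal O$, then (P1)–(P3) give
$$Y_j''-Y_j'\le[M_j''-M_j']^++C\sum_{k:\,k\to j}|M_k''-M_k'| .$$
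Combining the two inequalities, we obtain
$$\min\{M_j',M_j''\}\le1+C\sum_{k:\,k\to j}|M_k''-M_k'| .\tag{6}$$

For $u\ge4$, (6) requires that $\min\{M_j',M_j''\}\le u/2$ or that $|M_k''-M_k'|\ge u/C$ for some $k\to j$. A Poisson random variable with mean $v$ deviates from its mean by at least $x$ with probability at most $2\exp(-x^2/(2v+2x))$. Thus, for all $u$, the probability of (6) is at most
$$C e^{-u/C}+C\sum_{k:\,k\to j}e^{-u^2/(Cv_k)} .$$

Consequently, $pq$ is at most this quantity plus twice the conditional probability that $N'/\alpha\notin\mathcal O$. This bound does not involve $z$ or $r$. Given a request for $j$ at time $t$, the vector $N'$ is distributed as $N$ with one added to coordinate $j$. The probability that $N'/\alpha\notin\mathcal O$ is therefore at most $Ce^{-\alpha/C}$. The compensation formula for Poisson processes and Jensen's inequality now give
$$\mathbb E\{|Z_j-Y_j|\}\le C\int_0^\tau\alpha\lambda_j(t)\Big[e^{-\alpha/C}+e^{-u/C}+\sum_{k:\,k\to j}e^{-2u^2/(Cv_k)}\Big]dt .$$

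Since $du=-\alpha\lambda_j(t)\,dt$, the first two terms have bounded integrals. With $G=G(\alpha,1/C)$, definition (5) gives $e^{-2u^2/(Cv_k)}\le\min\{1,G^2/u^2\}$. The integral of this minimum over $u>0$ is $2G$. The result follows from Lemma 2. □

For the lower bound, we show that the uncertainty remaining in product $k$ can move $Y_j$ further than the remaining requests for product $j$ allow a policy to follow.

**Lemma 6** *We have $G(\alpha,C)\le C\,[1+R^*(\alpha)]$.*

**Proof** Fix $k\to j$ and $t$, and write $u=\alpha\Lambda_j(t)$ and $v=\alpha\Lambda_k(t)>0$. We need to show that $u\,e^{-Cu^2/v}\le C[1+R^*(\alpha)]$. Since $u\le\alpha\Lambda_j$ and $v\le\alpha\Lambda_k$, the left side is bounded when $u<1$, when $u>\alpha^{3/4}$ and when $\alpha$ is bounded. We may therefore assume that $\alpha$ is large and $1\le u\le\alpha^{3/4}$.

Write $N=H+M$, where $H$ and $M$ count the requests up to and after time $t$. Let $N'$ be obtained by replacing $M_k$ with an independent copy $M_k'$, and let $Y'$ be its hindsight allocation. If a policy has sold $x$ units of product $j$ by time $t$, then its final sales lie in $[x,x+M_j]$.

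The random variables $Y_j$ and $Y_j'$ have the same expected distance from this interval. Their two distances add up to at least $|Y_j-Y_j'|-M_j$. By Lemma 1,
$$R^*(\alpha)\ge\frac\gamma2\,\mathbb E\big\{[\,|Y_j-Y_j'|-M_j]^+\big\}.\tag{7}$$

By (P1), there is a full-dimensional polyhedron containing $\Lambda$ on which $y_j(c,\cdot)$ is affine, with slope $h\neq0$ in coordinate $k$. By convexity, we can choose a vector $g$ and $s_0>0$ such that this polyhedron contains $\Lambda+s(g+\xi)$ whenever $0\le s\le s_0$ and $\|\xi\|_\infty\le1$. We take $s_0$ small enough that $s_0|g_l|\le\Lambda_l/2$ for all $l\in\mathcal J$.

For a constant $\beta\ge3$ to be chosen, put
$$w=\beta\,(u+\sqrt v),\qquad D=\beta\,(w+\sqrt\alpha).$$
We have $D\le s_0\alpha$ for large $\alpha$. Let $\mathcal E$ be the event that
$$|M_k'-M_k-w|\le w/2,\qquad M_j\le|h|\,w/4,\qquad \|N-\alpha\Lambda-Dg\|_\infty\le D/2 .$$
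On $\mathcal E$, both $N/\alpha$ and $N'/\alpha$ lie in the polyhedron, because $3w/2\le D/2$. Hence $|Y_j-Y_j'|-M_j\ge|h|w/4\ge|h|u/4$ on $\mathcal E$.

We bound the probability of $\mathcal E$ by changing the Poisson means. Define $\mathbb Q$ by multiplying the means of all counts of product $l$ by $1+Dg_l/(\alpha\Lambda_l)$, and then adding $w$ to the mean of $M_k'$. The multipliers lie in $[1/2,3/2]$. By the inequalities of Chebyshev and Markov, the three conditions in $\mathcal E$ fail under $\mathbb Q$ with probabilities at most
$$\frac{4(4v+w)}{w^2}\le\frac{16}{\beta^2}+\frac4\beta,\qquad\frac{8}{|h|\,\beta},\qquad\frac{8}{\beta^2}\sum_l\Lambda_l .$$
We fix $\beta$ large enough that $\mathbb Q\{\mathcal E\}\ge1/2$.

The likelihood ratio for changing a Poisson mean from $m$ to $m+\delta$ has second moment $e^{\delta^2/m}$ under the original distribution. Using the Cauchy–Schwarz inequality and then $v\le\alpha\Lambda_k$, we obtain
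$$\tfrac14\le\mathbb Q\{\mathcal E\}^2\le\mathbb P\{\mathcal E\}\,\exp\big(CD^2/\alpha+2w^2/v\big)\le\mathbb P\{\mathcal E\}\,\exp\big(C+Cu^2/v\big).$$
Substituting into (7) gives $R^*(\alpha)\ge u\,e^{-Cu^2/v}/C$. □

The two lemmas give the following description of the optimal regret.

**Theorem 7** *Assume that $\gamma>0$ and that the arrivals are Poisson as above. There is a constant $C$, depending only on $A$, $f$, $c$ and $\Lambda$, such that for all $\alpha$,*
$$\frac{G(\alpha,C)}{C}-1\ \le\ R^*(\alpha)\ \le\ C\,[1+G(\alpha,1/C)].$$
*In particular, the following statements hold.*

*(a) The optimal regret is bounded in $\alpha$ if and only if there is a constant $\rho$ such that $\Lambda_k(t)\le\rho\,\Lambda_j(t)$ for all $t$ and all pairs $k\to j$.*

*(b) If $\Lambda_j(t)=0<\Lambda_k(t)$ for some $t$ and some pair $k\to j$, then $R^*(\alpha)=\Theta(\sqrt\alpha)$. Otherwise, $R^*(\alpha)=o(\sqrt\alpha)$.*

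*(c) Suppose that $\Lambda_j(t)=\Theta((\tau-t)^{\nu_j})$ as $t\uparrow\tau$, where $\nu_j>0$ for all $j$. If some pair $k\to j$ has $\nu_j>\nu_k$, then*
$$R^*(\alpha)=\Theta(\alpha^\theta),\qquad\theta=\max\Big\{\frac{\nu_j-\nu_k}{2\nu_j-\nu_k}:\ k\to j,\ \nu_j>\nu_k\Big\}.$$
*Otherwise, the optimal regret is bounded.*

**Proof** The two bounds follow from Lemmas 5 and 6, because $G(\alpha,\kappa)$ is nonincreasing in $\kappa$. It remains to evaluate (5) for fixed $\kappa$.

(a) If $\rho$ exists, then each term in (5) is at most $\sup_{u\ge0}ue^{-\kappa u/\rho}$. If it does not exist, then by continuity $\Lambda_k(t)/\Lambda_j(t)$ is unbounded on $\{t:\Lambda_j(t)>0\}$ for some $k\to j$. At a time when this ratio is large, take $\alpha=\lceil\Lambda_k(t)/\Lambda_j(t)^2\rceil$. The term in (5) is then at least $e^{-2\kappa}\Lambda_k(t)/\Lambda_j(t)$.

(b) Each term in (5) equals $\sqrt{\alpha\Lambda_k(t)}\,x\,e^{-\kappa x^2}$ for some $x\ge0$, so it is at most $\sqrt{\alpha\Lambda_k(t)/\kappa}$. In the first case, choose $t$ with $\Lambda_j(t)=\alpha^{-1/2}$. Then $\Lambda_k(t)$ stays bounded away from zero and the term is of order $\sqrt\alpha$. In the second case, fix $\delta>0$. The function $\Lambda_j(\cdot)$ is bounded away from zero on the compact set $\{t:\Lambda_k(t)\ge\delta\}$, so the terms on this set vanish uniformly as $\alpha$ grows. The other terms are at most $\sqrt{\alpha\delta/\kappa}$, and $\delta$ is arbitrary.

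(c) Pairs with $\nu_j\le\nu_k$ contribute bounded terms, as in (a). For the other pairs, put $s=\tau-t$. The term lies between constant multiples of $\alpha s^{\nu_j}\exp(-\kappa'\alpha s^{2\nu_j-\nu_k})$ for two positive values of $\kappa'$. The substitution $s=x\,\alpha^{-1/(2\nu_j-\nu_k)}$ shows that the supremum is of order $\alpha^{(\nu_j-\nu_k)/(2\nu_j-\nu_k)}$. □

By Theorem 4, the balanced heuristic with $K=\alpha$ attains all of these rates without knowing the influence relation or the exponents.

As an illustration, suppose that the low-fare intensities fall linearly to zero at departure, while the high-fare intensities stay bounded away from zero and infinity near departure. The exponents $\nu_j$ are then two and one. If some high-fare product influences a low-fare product, then the hindsight bound exceeds the maximum expected revenue by $\Theta(\alpha^{1/3})$. If all intensities stay bounded away from zero and infinity near departure, then the gap is bounded.

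## 5 Limits of the Guarantee

We first show that averaged bid prices cannot replace the balanced heuristic in Theorem 4. Consider the randomized bid price heuristic that recomputes its price at each request and uses the exact expectation of the dual solution.

**Proposition 8** *On a single leg with $c\ge2$ seats and fares 1 and 2, there is a demand model under which $R^*\le1$ and the randomized bid price heuristic has regret at least $c-3$.*

**Proof** Let $\epsilon=1/c$. The low-fare requests come first. There is at least one, and each is the last with probability $\epsilon/(c+1)$. Afterwards, independently, $c+1$ high-fare requests arrive with probability $\epsilon$, and none arrive otherwise.

Accepting every request loses nothing when there is no high-fare demand, and at most $c$ otherwise. Hence $R^*\le1$.

Suppose that all $c$ seats remain when a low-fare request arrives. The dual solution is 2 in a sample with high-fare demand, and at least 1 in a sample with more than $c$ further low-fare requests. The latter event has probability at least $1-\epsilon$. The expected dual solution is thus at least $2\epsilon+(1-\epsilon)^2>1$. The heuristic rejects every low-fare request and earns $2\epsilon c=2$, whereas $\mathbb E\{L(c,N)\}\ge(1-\epsilon)c=c-1$. □

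In this example $\gamma=1/2$, so Theorem 4 gives $R_\infty\le8$ for every $c$.

We next consider the fare gap. Call a rule count-based if its decision on the first request depends on the demand model only through the requested product and the conditional distribution of $N$. The deterministic and randomized bid price heuristics are count-based, and so is the balanced heuristic when $K\ge\max_j\Lambda_j$.

**Proposition 9** *There are a fixed network, two demand models, a constant $C$ and a family of fare vectors in $[1,3]^{\mathcal J}$ with the following property. For each of these fare vectors and every count-based rule, one of the two models gives regret at least $1/4$, while $R^*\le C\gamma$. The family includes fares with $\gamma=0$ and fares with arbitrarily small $\gamma>0$.*

**Proof** There are seven legs of capacity one, namely a leg $o$ and legs $h_\sigma,u_\sigma,v_\sigma$ for each side $\sigma\in\{1,2\}$. Side $\sigma$ has three products with fare 1, which use $\{o,h_\sigma\}$, $\{h_\sigma,u_\sigma\}$ and $\{h_\sigma,v_\sigma\}$. Each of them is requested once. The side also has two products with fare 2, which use $\{u_\sigma\}$ and $\{v_\sigma\}$. Exactly one of these is requested, according to an independent fair coin. Every feasible allocation sells at most four units, and $L(c,N)=6$.

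The requests for $\{o,h_1\}$ and $\{o,h_2\}$ arrive first, in this order. On one side, called easy, the fare 2 request precedes the two remaining fare 1 requests. On the other side, called hard, it follows them. The two models differ in which side is hard, and they give the same distribution of $N$.

A policy earns 6 by selling $\{o,h_\sigma\}$ on the hard side and waiting for the coin on the easy side. A policy that does not sell this product earns at most 2 in expectation on the hard side, and so loses at least 1. A count-based rule accepts the first request with the same probability in both models. Since only one product using leg $o$ can be sold, its regret is at least $1/2$ in one of them.

Now replace $f$ by $f+\epsilon w$, where $w\in[0,1]^{\mathcal J}$ satisfies $w\cdot g\neq0$ for every circuit $g$. For all small $\epsilon\ge0$, the fare gap is at least a positive multiple of $\epsilon$. It is continuous in $\epsilon$, and it vanishes at $\epsilon=0$ because exchanging $\{h_1,u_1\}$ for $\{h_1,v_1\}$ is a circuit. The perturbation raises the value of each allocation by at most $4\epsilon$. Thus $R^*\le4\epsilon$, while the rule has regret at least $1/2-4\epsilon$ in one model. □

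For count-based rules, the factor $1/\gamma$ in Theorem 4 therefore has the right order, and no finite factor is possible for all fares.

Finally, we consider the number of samples. On a fixed network, the sampling error in Theorem 4 is of order $n/\sqrt S$ when $n$ requests are expected and $S$ samples are allowed in total. This order cannot be improved, even with samples of entire future trajectories.

**Proposition 10** *Let $S\ge1$ and $n\ge9\sqrt S$. On a single leg with fares 1 and 2, there is a finite family of demand models, each with at most $n$ requests and $R^*=0$, with the following property. Suppose that a rule learns which model holds only from the history and from samples of the future given the current information. If it draws at most $S$ samples in expectation under each model, then its regret is at least $n/(288\sqrt S)$ under some model.*

**Proof** Let $Q=\lceil2\sqrt S\rceil$, $m=\lfloor n/(3Q)\rfloor\ge1$ and $c=Qm$. A model is specified by bits $\chi_{sw}$ for $s=1,\ldots,Q$ and $w=1,\ldots,2Q$.

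The demand has up to $Q$ stages. Stage $s$ begins with a public signal $w$, drawn uniformly and independently, which is followed by $m$ low-fare requests. With probability $1/(2Q)$, the stage is then interrupted. In that case, $c-(s-1+\chi_{sw})m$ high-fare requests arrive and the demand ends. Otherwise, $m$ more low-fare requests complete the stage. There are at most $3Qm\le n$ requests.

A policy that knows the bits accepts the first group of a stage if $\chi_{sw}=1$ and the second group otherwise. It fills the leg and serves all high-fare requests, so $R^*=0$.

Now choose the bits by independent fair coins. A sampled trajectory depends on at most one bit, which is the bit for the stage and signal at which it is interrupted. Call a stage exposed if it is reached and its actual bit has been used by a sample before the possible interruption. A sample exposes the current stage with probability at most $1/(2Q)$. It exposes a later stage with probability at most $1/(2Q)$, since its signal must match the actual one. The expected number of exposed stages is thus at most $S/Q\le Q/4$.

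Each stage is reached with probability at least $1/2$. In expectation, at least $Q/4$ stages are therefore reached and not exposed. At the possible interruption of such a stage, the bit is a fair coin independent of the number $x$ of seats sold. An interruption causes regret at least $|x-(s-1+\chi_{sw})m|$, whose conditional expectation is at least $m/2$. Averaged over the models, the regret is at least
$$\frac Q4\cdot\frac1{2Q}\cdot\frac m2=\frac m{16}\ge\frac{n}{288\sqrt S},$$
where we use $m\ge n/(6Q)$ and $Q\le3\sqrt S$. □
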